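# Crossing the Support Chasm: Intrinsic-Dimension Stability of Time Score Matching with a Gaussian Reference

Claude

*Autonomous unpublished manuscript*

## Abstract

Bridge methods estimate a density ratio by regressing one scalar, the *time score*, along an interpolating path. It has been unclear whether a small loss constrains the ratio when the data lie on a thin set. We study the dequantified diffusion bridge interpolant, with independent coupling, from a standard Gaussian to an arbitrary law on a set of radius $R$ and doubling dimension $k$ in $\mathbb R^d$.

Without dequantization, we prove that the time score loss between two such laws **bounds their KL divergence, with a constant depending only on $k$ and $R$**. At dequantization level $\varepsilon$, the same holds for the squared Hellinger distance after smoothing at any variance $\tau_0$, up to an additive $3(\varepsilon/\tau_0)^{1/10}$. No density, smoothness or connectedness is assumed. For a finite well-specified model class, the resulting estimation error is linear in $d\log(1/\varepsilon)$. Our constant is doubly exponential in a polynomial of $k$ and $R$, and we prove that it must be at least exponential in $k$.

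## 1. Introduction

Density ratio estimation (DRE) is hard when the two distributions barely overlap. Rhodes et al. (2020) and Choi et al. (2022) therefore connect them by a path $q_t$ and learn how $\log q_t$ changes with $t$. Chen et al. (2025) singled out the **support-chasm problem**, in which the supports share almost no volume. They addressed it with the *dequantified diffusion bridge interpolant* (**DDBI**), which adds bridge noise and smooths the endpoints at a small variance $\varepsilon$.

This makes the regression well defined, but it does not show that solving the regression determines the ratio. The identity $\log r(x)=\int_0^1\partial_t\log q_t(x)\,dt$ keeps $x$ fixed, whereas the loss at time $t$ only sees points typical of $q_t$. For data on a $k$-dimensional manifold, the endpoint densities at a data point differ by a factor of order $\varepsilon^{-(d-k)/2}$. A change of measure pays this factor, which is exponential in the divergence between the endpoints. Support mismatch has accordingly been described as a failure mode of temporal methods (Srivastava et al., 2023; Yu et al., 2026).

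We prove that the loss does control the data law, and hence its ratio to a Gaussian reference, without this factor.

**Table 1.** Guarantees in terms of the time score error.

| Result | Error measured under | Factor | What is controlled |
|---|---|---|---|
| Yu et al. (2025) | the data law, at every time | constant | integral of the network |
| Chen et al. (2026) | the training law | $e^L$, with $L$ a Lipschitz constant of $\log q_t$ | integral of the network |
| Theorem 3.2 | the training law | depends only on $k,R$ | every law on the set that fits the network |

The contributions are as follows.

- For the DDBI with Gaussian reference and independent coupling, we prove a stability inequality that is uniform in the ambient dimension and in $\varepsilon$ (Theorem 3.2). It yields a finite-sample guarantee for finite well-specified classes (Corollary 3.4).
- For pure Gaussian smoothing, we prove a time score analogue of de Bruijn's identity. It is an inequality valid for every pair of probability measures on $\mathbb R^d$, with a dimension-dependent constant (Theorem 3.3).
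- We show that exponential dependence on the intrinsic dimension is necessary (Theorem 3.5).

## 2. Background

Throughout, $Z$ is a standard Gaussian vector, and $c,C$ are positive universal constants that may change from line to line. For a law $\mu$ on $\mathbb R^d$, let $\mu_\tau=\mu*\mathcal N(0,\tau I)$, with density $p^\mu_\tau$. The squared Hellinger distance is $d_H^2(p,q)=\frac12\int(\sqrt p-\sqrt q)^2$.

### 2.1. Density Ratio Estimation

The reference is $q_0=\mathcal N(0,I)$. The data law $\mu$ may be singular, so we consider the ratio $r^\mu=p^\mu_{\tau_0}/q_0$ at a resolution $\tau_0>0$. Hellinger accuracy implies ratio accuracy. Indeed, for $0<\eta\le1$, Markov's inequality gives
$$\mu_{\tau_0}\{|\log r^\nu-\log r^\mu|>\eta\}\le 18\,d_H^2(\mu_{\tau_0},\nu_{\tau_0})/\eta^2 .$$

### 2.2. Dequantified Diffusion Bridge Interpolant

Let $X\sim\mu$. With linear coefficients and independent endpoints, the DDBI has the law of
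$$X_t=tX+\sigma_tZ,\qquad \sigma_t^2=(1-t)^2+\gamma^2t(1-t)+\varepsilon\big((1-t)^2+t^2\big).$$
We take $0\le\gamma^2\le2$ and $0\le\varepsilon\le1/4$. This includes the diffusion bridge interpolant ($\varepsilon=0$) and the deterministic interpolant ($\gamma=\varepsilon=0$).

Write $q_t^\mu$ for the density of $X_t$ and $s^\mu=\partial_t\log q^\mu_t$ for its time score. With the weighting of Chen et al. (2025), stripped of its constant factor, the loss of a model $s(x,t)$ is
$$\mathcal L_\mu(s)=\int_0^1t(1-t)\,\mathbb E_{q_t^\mu}(s-s^\mu)^2\,dt .$$

## 3. Method

### 3.1. Support-chasm Problem

**Definition 3.1 (Doubling dimension).** A closed set $S\subset\mathbb R^d$ has doubling dimension at most $k\ge1$ if each set $S\cap B(y,r)$, $y\in S$, is covered by $2^k$ balls of radius $r/2$ centered in $S$.

Manifolds, fractals, finite sets and their finite unions are all allowed, and one may always take $k=3d$. For a sufficiently large universal $C$, put
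$$k_*=k+R^2,\qquad n_*=\min\{d,e^{Ck_*^3}\},\qquad M=\exp\big(Cn_*(k_*^2+\log n_*)\big).$$
Thus $M\le\exp(\exp(C'k_*^3))$ **in every ambient dimension**. Also $M\le e^{C'd^3}$ when $k\le3d$ and $R\le\sqrt d$.

**Theorem 3.2 (Stability).** Let $\mu,\nu$ be any probability measures on a set $S\subset B(0,R)$ of doubling dimension at most $k$.

(a) If $\varepsilon=0$, then
$$\mathrm{KL}(\mu\|\nu)\le M\,\mathcal L_\mu(s^\nu).$$

(b) For every $\varepsilon\in[0,1/4]$, every $\tau_0>0$ and every measurable $s$,
$$d_H^2(\mu_{\tau_0},\nu_{\tau_0})\le M\big(\mathcal L_\mu(s)+\mathcal L_\nu(s)\big)+3(\varepsilon/\tau_0)^{1/10}.$$

See Appendices A.1–A.6 for the proof. Part (b) applies to an arbitrary trained network $s$. If its loss is small, every law on $S$ that fits it has nearly the correct ratio at resolutions $\tau_0\gg\varepsilon$. The true support need not be known, since a union of two sets of doubling dimension $k$ has doubling dimension at most $2k+1$.

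The proof never integrates across the whole chasm. It splits the discrepancy between the laws into dyadic noise scales and follows each scale for a bounded number of octaves. During those octaves, the fresh noise is conditioned to be almost invisible from $S$, an event whose probability is bounded below independently of $d$. The remaining errors sum to a small fraction of the discrepancy itself.

### 3.2. Gaussian Dequantization and a de Bruijn Inequality

De Bruijn's identity expresses relative entropy through the $d$ spatial derivatives of $\log(p^\mu_\tau/p^\nu_\tau)$. For an upper bound, the single time derivative suffices.

**Theorem 3.3.** Let $\mu,\nu$ be probability measures on a possibly unbounded set of doubling dimension at most $k$. With $M$ evaluated at $R=0$,
$$\mathrm{KL}(\mu\|\nu)\le M\int_0^\infty\tau\,\mathbb E_{\mu_\tau}\Big(\partial_\tau\log\frac{p^\mu_\tau}{p^\nu_\tau}\Big)^2d\tau .$$
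In particular, this holds with constant $e^{Cd^3}$ for all probability measures on $\mathbb R^d$.

See Appendix A.6.

### 3.3. Sample Complexity

**Corollary 3.4.** In the setting of Theorem 3.2, let $\varepsilon>0$, and let $\mathcal F$ be a finite class of laws on $S$ containing $\mu$. Clipped conditional time score matching on $n\ge2$ samples returns $\hat\nu\in\mathcal F$ with
$$\mathbb E\,d_H^2(\mu_{\tau_0},\hat\nu_{\tau_0})\le CM\,\frac{(d+R^2)\log(1/\varepsilon)\,\log^2n\,\log(2|\mathcal F|)}{n}+3(\varepsilon/\tau_0)^{1/10}.$$

Appendix A.7 defines the estimator and proves the bound. For low-dimensional data and small $\varepsilon$, the divergence between the endpoints has order $d\log(1/\varepsilon)$. The estimation error is therefore linear in that divergence.

### 3.4. The Cost of Intrinsic Dimension

**Theorem 3.5 (Lower bound).** For every large $N$ and $d=N^2+2N$, there are laws $\mu,\nu$ on a subset of the unit ball of $\mathbb R^d$, of doubling dimension at most $CN$, such that
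$$\mathrm{TV}(\mu_{c/N},\nu_{c/N})\ge1-e^{-cN}\qquad\text{and}\qquad\mathcal L_\mu(s^\nu)\le e^{-cN}$$
for all $\gamma^2\in[0,2]$ and $\varepsilon\in[e^{-cN},1/4]$.

Consequently, for large $k$, any constant in Theorem 3.2(b) that is valid for all $d$ is at least $e^{ck}$, even when $R=1$. For large $d$, the constant in Theorem 3.3 on $\mathbb R^d$ is at least $e^{c\sqrt d}$.

See Appendix A.8.

## 4. Related Works

**Density Ratio Estimation.** The closest guarantees are those in Table 1. Yu et al. (2025) also developed the conditional objective used in Corollary 3.4. OuYang et al. (2026) observe that time score matching can be blind to the weights of separated modes. Theorem 3.3 shows that, over the full smoothing path, separation cannot make this blindness arbitrarily severe. Yu et al. (2026) report failures as the data move far from the reference, which is compatible with the dependence on $R$ in Theorem 3.2.

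**Diffusion and Square Functions.** For spatial scores, see Klartag and Ordentlich (2024) on de Bruijn's identity, and Koehler et al. (2023) and Chewi et al. (2025) on statistical efficiency. Our linear inequality is a reverse Littlewood–Paley estimate in the spirit of Stein (1970). The operators involved are posterior means under an arbitrary prior, so semigroup spectral theory does not apply.

The proofs borrow several ideas. The martingale is that of stochastic localization (Eldan, 2013). Almost orthogonality and absorption are used as in the non-doubling theory of Tolsa (2001). The covering step is familiar from kernel regression (Györfi et al., 2002). The integral formula for KL appears in Nishiyama and Sason (2020). The lower bound uses the rank-one Harish-Chandra integral and soft covering (Wyner, 1975).

## 5. Conclusions

For a Gaussian reference, independent coupling and bounded data, the time score loss controls the data law at a cost determined by intrinsic dimension and radius. Exponential cost in the intrinsic dimension is unavoidable.

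The upper constant is too large to serve as a numerical certificate, and the gap between single and double exponential growth remains open. The results do not cover the Schrödinger coupling or an unknown reference. They control the laws that fit a network, and do not bound the direct time integral of an unconstrained network.

## References

- Chen, W., Li, S., Li, J., Yang, J., Paisley, J., Zeng, D. (2025). Dequantified diffusion-Schrödinger bridge for density ratio estimation. arXiv:2505.05034.
- Chen, W., et al. (2026). A minimum variance path principle for accurate and stable score-based density ratio estimation. arXiv:2602.00834.
- Chewi, S., Kalavasis, A., Mehrotra, A., Montasser, O. (2025). DDPM score matching and distribution learning. arXiv:2504.05161.
- Choi, K., Meng, C., Song, Y., Ermon, S. (2022). Density ratio estimation via infinitesimal classification. AISTATS.
- Eldan, R. (2013). Thin shell implies spectral gap up to polylog via a stochastic localization scheme. *GAFA* 23.
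- Györfi, L., Kohler, M., Krzyżak, A., Walk, H. (2002). *A Distribution-Free Theory of Nonparametric Regression*. Springer.
- Klartag, B., Ordentlich, O. (2024). The strong data processing inequality under the heat flow. arXiv:2406.03427.
- Koehler, F., Heckett, A., Risteski, A. (2023). Statistical efficiency of score matching: the view from isoperimetry. ICLR.
- Nishiyama, T., Sason, I. (2020). On relations between the relative entropy and χ²-divergence, generalizations and applications. *Entropy* 22.
- OuYang, R., Grenioux, L., Hernández-Lobato, J. M. (2026). A diffusive classification loss for learning energy-based generative models. arXiv:2601.21025.
- Rhodes, B., Xu, K., Gutmann, M. (2020). Telescoping density-ratio estimation. NeurIPS.
- Srivastava, A., et al. (2023). Estimating the density ratio between distributions with high discrepancy using multinomial logistic regression. arXiv:2305.00869.
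- Stein, E. M. (1970). *Topics in Harmonic Analysis Related to the Littlewood–Paley Theory*. Princeton.
- Tolsa, X. (2001). Littlewood–Paley theory and the T(1) theorem with non-doubling measures. *Adv. Math.* 164.
- Wyner, A. (1975). The common information of two dependent random variables. *IEEE Trans. Inf. Theory* 21.
- Yu, H., Klami, A., Hyvärinen, A., Korba, A., Chehab, O. (2025). Density ratio estimation with conditional probability paths. arXiv:2502.02300.
- Yu, H., et al. (2026). Learning energy-based models from stochastic interpolants using spatiotemporal differences. arXiv:2605.26850.

## A. Proofs

### A.1. Reduction to a Linear Inequality

Put $\ell=1/t$ and
$$\tau=\sigma_t^2/t^2=\varepsilon+(1+\varepsilon)(\ell-1)^2+\gamma^2(\ell-1),$$
and regard $\ell$ as a function of $\tau$. Then $X_t/t\sim\mu_\tau$. Define
$$h=\log(p_\tau^\mu/p_\tau^\nu),\qquad\mathcal D=\partial_\tau+(\ell'/\ell)\langle x,\nabla\rangle .$$
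The chain rule gives $(s^\mu-s^\nu)(x,t)=\frac{d\tau}{dt}(\mathcal Dh)(\ell x,\tau)$. Hence
$$\mathcal L_\mu(s^\nu)=\int_\varepsilon^\infty w(\tau)\,\mathbb E_{\mu_\tau}(\mathcal Dh)^2d\tau,\qquad w=\frac{\ell-1}{\ell'}\in[\tau-\varepsilon,\,2(\tau-\varepsilon)].\tag{1}$$

For $\tau\ge2\varepsilon$ we have $w\ge\tau/2$, and
$$1\le\ell\le1+\sqrt\tau,\qquad0\le\tau\ell'\le2\sqrt\tau,\qquad v:=\tau/\ell^2\ \text{ satisfies }\ 0\le\tau v'\le v.\tag{2}$$
Only $v'\ge0$ needs comment. Its sign is that of $(2+2\varepsilon-\gamma^2)(\ell-1)+\gamma^2-2\varepsilon$, which is nonnegative if $\gamma^2\ge2\varepsilon$. Otherwise $\tau\ge2\varepsilon$ forces $\ell-1\ge\varepsilon$, and it is again nonnegative.

We simultaneously treat the *heat case*. There $\ell\equiv1$, $\varepsilon=0$, the set $S$ may be unbounded, and $R$ is replaced by $0$.

Let $X\sim\mu$, and let $Y_\tau-X$ be an independent standard Brownian motion. For bounded $f$, put $u(x,\tau)=\mathbb E[f(X)\mid Y_\tau=x]$.

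**Proposition A.1.** With a constant $M$ of the form given in Section 3.1,
$$\operatorname{Var}u(Y_{\tau_0},\tau_0)\le M\int_{2\varepsilon}^\infty\tau\,\mathbb E_{\mu_\tau}(\mathcal Du)^2d\tau+3(\varepsilon/\tau_0)^{1/10}\operatorname{Var}_\mu f .$$

In proving this we assume $\int f\,d\mu=0$.

### A.2. Gaussian Noise Seen from $S$

An $r$-separated subset of $S$ has at most $(Ca)^k$ points in $B(y,ar)$, for $y\in S$ and $a\ge1$. In particular, every $\frac12$-separated $\mathcal N\subset S$ satisfies
$$\sum_{y'\in\mathcal N}e^{-|y-y'|^2/100}\le e^{Ck^2}\qquad(y\in S).\tag{3}$$

For $y_0\in S$ and $r>0$, define the seminorm
$$\|\xi\|_{y_0,r}=\sup_{y\ne y'\in S}\frac{|\langle\xi,y-y'\rangle|}{(r|y-y'|)^{1/2}\big(1+(|y-y_0|+|y'-y_0|)/r\big)} .$$
It is at most $|\xi|$. Multiplying $r$ by $a\ge1$ changes it by a factor of at most $\sqrt a$. If $S\subset B(0,R)$, then
$$\|\xi\|_{y_0,r}\le5\sqrt{R/r}\,\|\xi\|_{y_0,R}.\tag{4}$$

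**Lemma A.2.** The following hold uniformly in $y_0$ and $r$.

1. $\mathbb P(\|Z\|_{y_0,r}>C\sqrt k+a)\le e^{-a^2/2}$ for $a\ge0$.
2. For $0<\eta\le1$, any vector $e$, and $n=\min\{d,(2k/\eta)^{Ck}\}$,
$$\mathbb P\big(\|Z\|_{y_0,r}\le\eta,\ |\langle Z,e\rangle|\le|e|\big)\ge(c\eta/\sqrt n)^n.$$
3. For each $\tau>0$ there is a measurable $\hat y:\mathbb R^d\to S$ such that, for all $y\in S$,
$$\mathbb E\exp\big(|\hat y(y+\sqrt\tau Z)-y|^2/(100\tau)\big)\le e^{Ck^2}.$$

*Proof.* Take $y_0=0$ and $r=1$. The seminorm is the supremum of $|\langle\xi,\cdot\rangle|$ over the set $T$ of vectors
$$\frac{y-y'}{|y-y'|^{1/2}(1+|y|+|y'|)}.$$
This expression is uniformly $\frac12$-Hölder in $(y,y')$. Its norm is at most $\delta$ when $|y|+|y'|\ge\delta^{-2}$. Thus $T$ has a $\delta$-net of size $(2/\delta)^{Ck}$. Dudley's entropy bound and Gaussian concentration give part 1.

Let $\Pi$ project onto the span of $e$ and such a net, with $\delta=c\eta^2/k$. The set $(I-\Pi)T$ has radius at most $\delta$, so Dudley's bound gives
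$$\mathbb E\|(I-\Pi)Z\|_{0,1}\le C\delta\sqrt{k\log(2/\delta)}\le\eta/4.$$
This seminorm is therefore at most $\eta/2$ with probability at least $\frac12$. Independently, $|\Pi Z|\le\eta/2$ with probability at least $(c\eta/\sqrt n)^n$. This proves part 2.

For part 3, take $\tau=1$ and let $\hat y$ be the nearest point of a maximal $1$-separated subset of $S$. Choose a net point $y_*$ within distance $1$ of $y$. A net point at distance $a\ge4$ from $y_*$ is selected only if a fixed unit projection of $Z$ is at least $a/2-1\ge a/4$. This has probability at most $e^{-a^2/32}$. Since $(a+1)^2/100\le a^2/64$, summing with (3) proves the claim. ∎

### A.3. Decomposition over Noise Scales

For $j\in\mathbb Z$, set
$$\tau_j=2^j,\qquad U_j=u(Y_{\tau_j},\tau_j),\qquad\Delta_j=U_j-U_{j+1},$$
$$a_j=\mathbb E\Delta_j^2,\qquad b_j=\sum_i2^{-|i-j|/8}\sqrt{a_i}.$$
Let $\psi_j(x)=\mathbb E[\Delta_j\mid Y_{\tau_j}=x]$, and define
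$$g_j(y)=\mathbb E\psi_j(y+\sqrt{\tau_j}Z),\qquad E_j(y)^2=\mathbb E\psi_j(y+\sqrt{\tau_j}Z)^2 .$$
Then $g_j(X)=\mathbb E[\Delta_j\mid X]$, and $\|g_j\|_2\le\|E_j\|_2\le\sqrt{a_j}$ in $L^2(\mu)$.

The bounded reverse martingale $U_j$ tends to $f(X)$ as $j\to-\infty$. It tends to $0$ as $j\to\infty$, because fixed translates of $\mathcal N(0,\tau I)$ merge in total variation. Therefore
$$f=\sum_jg_j\ \text{ in }L^2(\mu),\qquad\mathbb EU_i^2=\sum_{j\ge i}a_j,\qquad a_j=\langle f,g_j\rangle .$$

**Lemma A.3.** For every $\phi\in L^2(\mu)$, every estimator $\hat\phi$, and all $y,y'$,
$$|\langle\phi,g_i\rangle|\le\sqrt{a_i}\,\|\phi(X)-\hat\phi(Y_{\tau_{i+1}})\|_2,\tag{5}$$
$$|g_i(y)-g_i(y')|\le2\big(|y-y'|/\sqrt{\tau_i}\big)^{1/4}\big(E_i(y)+E_i(y')\big),\tag{6}$$
$$a_j\le2\,b_j^{4/3}\|g_j\|_2^{2/3}.\tag{7}$$

*Proof.* Inequality (5) holds because $\Delta_i$ is orthogonal to functions of $Y_{\tau_{i+1}}$.

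For (6), let $p,p'$ be the Gaussian densities of variance $\tau_i$ centered at $y,y'$. Apply Cauchy–Schwarz to $\int\psi_i(p-p')$, using
$$\|\sqrt p-\sqrt{p'}\|_2\le\min\{\sqrt2,\ |y-y'|/(2\sqrt{\tau_i})\}.$$

For (7), let $i<j$. Take $n=2^{j-i-1}$ conditionally independent observations of $X$ at noise variance $\tau_j$. The average of $\psi_j$ over them estimates $g_j(X)$ with mean squared error at most $a_j/n$. Their sample mean is sufficient and has noise variance $\tau_{i+1}$. Rao–Blackwellization and (5) give
$$|\langle g_i,g_j\rangle|\le\sqrt2\,2^{-|i-j|/2}\sqrt{a_ia_j}.$$
This holds for all $i,j$, by symmetry and $\|g_j\|_2^2\le a_j$. Take its geometric mean with $|\langle g_i,g_j\rangle|\le\sqrt{a_i}\|g_j\|_2$ and sum over $i$. We obtain $a_j\le2^{1/4}b_j\,a_j^{1/4}\|g_j\|_2^{1/2}$, which implies (7). ∎

### A.4. Moving the Observation

From now on, $\sigma$ denotes a running noise variance. Write $I_j=[\tau_j,2\tau_j]$ and $\|\cdot\|_{(j)}=\|\cdot\|_{X,\sqrt{\tau_j}}$.

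The next lemma must handle priors whose posterior jumps abruptly to a distant heavy cluster. Integrating over $\sigma$ controls these jumps.

**Lemma A.4.** On any probability space with $X\sim\mu$, let $G$ be an event. Let $x(\sigma)$ be a random Lipschitz curve and $\xi(\sigma)$ a random bounded measurable vector function on $I_j$. Suppose that $\Gamma\ge\sqrt k$ and that, on $G$,
$$\|x(\sigma)-X\|_{(j)}\le\Gamma\sqrt\sigma,\qquad\|\sigma x'(\sigma)\|_{(j)}\le\Gamma\sqrt\sigma,\qquad\int_{I_j}\Big(\frac{\|\xi(\sigma)\|_{(j)}}{\sqrt\sigma}\Big)^8\frac{d\sigma}\sigma\le\eta^8 .$$
Then
$$\Big\|1_G\int_{I_j}\langle\xi(\sigma),\nabla u(x(\sigma),\sigma)\rangle\frac{d\sigma}\sigma\Big\|_2\le e^{C\Gamma^4}\eta\,b_j .$$

*Proof.* Rescale so that $j=0$, and drop the subscript on the seminorm. We work on $G$. Write $K$ for any factor $e^{C\Gamma^4}$, and put $\rho=|y-X|$.

**(1) Posterior bounds.** The posterior density at $(x(\sigma),\sigma)$, relative to $\mu$, is
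$$\pi_\sigma(y)\propto\exp\big(-\rho^2/(2\sigma)+\langle x(\sigma)-X,y-X\rangle/\sigma\big),\qquad y\in S.$$
The linear term is bounded in absolute value by $C\Gamma\rho^{1/2}(1+\rho)\le\rho^2/40+C\Gamma^4$. Hence
$$\pi_\sigma(y)\le Ke^{-\rho^2/5}/\mu(B(X,1)).\tag{8}$$

Moreover, $\partial_\sigma\log\pi_\sigma=l_\sigma-\int l_\sigma\pi_\sigma d\mu$, where
$$l_\sigma=\frac{\rho^2}{2\sigma^2}+\Big\langle\frac{x'}\sigma-\frac{x-X}{\sigma^2},\,y-X\Big\rangle\in\Big[\frac{\rho^2}{10}-C\Gamma^4,\ \rho^2+C\Gamma^4\Big].$$
Put $e_\sigma=\int\rho^2\pi_\sigma d\mu$. Integrating $\partial_\sigma\pi_\sigma(y)$ over $[1,2]$ and using $\pi_2(y)\ge0$ gives
$$\int_1^2e_\sigma\pi_\sigma(y)\,d\sigma\le10\pi_1(y)+C(\rho^2+\Gamma^4)\int_1^2\pi_\sigma(y)\,d\sigma .$$

Define
$$\Theta=1+\rho^2+e_\sigma,\qquad\bar\pi=\pi_1+\int_1^2\big(1+\|\xi\|^8/\eta^8\big)\pi_\sigma\,d\sigma.$$
Then $\int\bar\pi\,d\mu\le C$, and $\bar\pi$ also satisfies (8). Young's inequality gives $\|\xi\|\Theta^{7/8}\le\eta(\Theta+\|\xi\|^8/\eta^8)$, so
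$$\int_1^2\|\xi\|\,\Theta^{7/8}\pi_\sigma(y)\,d\sigma\le K\eta(1+\rho^2)\bar\pi(y).\tag{9}$$

**(2) The kernel.** Let $\chi_\sigma(y)=\langle\xi(\sigma),y-X\rangle/\sigma^2$. The integral in the lemma equals
$$\int_1^2\operatorname{Cov}_{\pi_\sigma}(f,\chi_\sigma)\,d\sigma=\int\kappa f\,d\mu,\qquad\kappa=\int_1^2\pi_\sigma\Big(\chi_\sigma-\int\chi_\sigma\pi_\sigma d\mu\Big)d\sigma .$$
The centered factor is at most $C\|\xi\|\Theta^{3/4}$ in absolute value.

For $y'\in S$ and $r=|y-y'|$, we have $|\chi_\sigma(y')-\chi_\sigma(y)|\le C\|\xi\|r^{1/2}(1+\rho+r)$. We also have
$$|\log\pi_\sigma(y')-\log\pi_\sigma(y)|\le D:=\rho r+r^2/2+C\Gamma r^{1/2}(1+\rho+r).$$
Young's inequality gives $De^D\le Kr^{1/2}e^{\rho^2/30+Cr^2}$. Together with (9), these bounds yield
$$|\kappa(y)|\le K\eta\,e^{\rho^2/20}\bar\pi(y),\qquad|\kappa(y')-\kappa(y)|\le K\eta\,r^{1/2}e^{Cr^2}e^{\rho^2/20}\bar\pi(y).$$

**(3) Duality.** Fix a random variable $\Phi$ with $\mathbb E\Phi^2=1$, and set
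$$\phi(y)=\mathbb E[\Phi1_G\kappa(y)],\qquad J(y)=\mathbb E\big[|\Phi|1_Ge^{\rho^2/20}\bar\pi(y)\big].$$
Partition $S$ into the Voronoi cells of a maximal $\frac12$-separated set. Each cell lies in the unit ball around any of its points. Summing over cells, (8) and (3) give
$$\mathbb E\big[1_Ge^{\rho^2/10}\bar\pi(y)\big]\le K\int\frac{e^{-|y-y_0|^2/10}}{\mu(B(y_0,1))}\,d\mu(y_0)\le K.$$
By Cauchy–Schwarz, $J(y)^2\le K\,\mathbb E[\Phi^21_G\bar\pi(y)]$, and so $\|J\|_2\le K$. Step (2) now gives
$$|\phi(y)|\le K\eta J(y),\qquad|\phi(y')-\phi(y)|\le K\eta\,r^{1/2}e^{Cr^2}J(y).$$
It remains to bound $\langle\phi,f\rangle=\sum_i\langle\phi,g_i\rangle$.

**(4) Fine scales, $i\le0$.** Put $\tau=\tau_{i+1}$. If $\tau\le c$, then $re^{2Cr^2}\le C\sqrt\tau\,e^{r^2/(100\tau)}$. By Lemma A.2(3), the estimator $\phi\circ\hat y$ has mean squared error at most $K\eta^2\sqrt\tau$. If $\tau>c$, the zero estimator satisfies the same bound. Thus (5) gives
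$$|\langle\phi,g_i\rangle|\le K\eta\,2^{i/4}\sqrt{a_i}.$$

**(5) Coarse scales, $i>0$.** Write the covariance as half the expected product of increments between two independent posterior samples. By (6), symmetry and Jensen's inequality,
$$|\operatorname{Cov}_{\pi_\sigma}(g_i,\chi_\sigma)|\le C2^{-i/8}\|\xi\|\int E_i\,\Theta^{7/8}\pi_\sigma\,d\mu .$$
Then (9) gives
$$|\langle\phi,g_i\rangle|\le K\eta\,2^{-i/8}\langle E_i,J\rangle\le K\eta\,2^{-i/8}\sqrt{a_i}.$$
Sum over $i$ and take the supremum over $\Phi$. ∎

### A.5. Control of One Scale

**Lemma A.5.** Fix $\delta\in(0,1)$, and allow constants to depend on $\delta$. There are an integer $m\le Ck_*^2$ and a number $M_0\le\exp(Cn_*(k_*^2+\log n_*))$ such that, whenever $\tau_j\ge2\varepsilon$,
$$\|g_j\|_2\le\delta(b_j+b_{j+m})+M_0\sqrt{L_j},\qquad L_j=\int_{\tau_j}^{\tau_{j+m+1}}\sigma\,\mathbb E_{\mu_\sigma}(\mathcal Du)^2d\sigma .$$

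*Proof.* We choose $m\ge2$ at the end. Put
$$\iota=2^{-3m},\qquad\Gamma_0=C\sqrt{k+\log m},\qquad\Gamma=C(\Gamma_0+R).$$

**(1) Events.** For $s\in\{\tau_j,\tau_{j+1}\}$, let $Z_s=(Y_s-X)/\sqrt s$. Let $G$ be the event that, for both values of $s$,
$$\max_{j\le i\le j+m}\|Z_s\|_{(i)}\le\Gamma_0,\qquad|\langle Z_s,X\rangle|\le\Gamma_0|X|,\qquad\|Z_s\|_{X,R}\le\Gamma_0.$$
The last condition is omitted in the heat case. Lemma A.2(1) gives $\mathbb P(G^c\mid X)\le\delta^2/4$. By conditional Cauchy–Schwarz,
$$\|g_j\|_2\le\|\Delta_j1_G\|_2+\delta b_j/2.\tag{10}$$

Let $W$ be an independent standard Gaussian vector. Define a new law $\mathbb Q$ by conditioning $W$, given $X$, on
$$\|W\|_{(j)}\le2^{-4m},\qquad|\langle W,X\rangle|\le|X|.$$
The law of $(X,Y)$ is unchanged. Under $\mathbb Q$ we have $\|W\|_{(i)}\le\iota$ for $j\le i\le j+m$. Moreover, $d\mathbb Q/d\mathbb P\le1/p_*$, where $p_*$ is the bound of Lemma A.2(2) at $\eta=2^{-4m}$.

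**(2) Two curves.** For $\sigma\ge s$, with $v=v(\sigma)$ as in (2), define
$$B_s=\min\Big\{\sqrt{v-v(s)},\ \frac{v-v(s)}{\sqrt{\iota v(s)}}\Big\},\qquad A_s=\sqrt{v-B_s^2},$$
$$x_s(\sigma)=\ell(\sigma)\big(X/\ell(s)+A_sZ_s+B_sW\big).$$
Then $x_s(s)=Y_s$, and $x_s=X+\sqrt\sigma(\lambda X+N_s)$, where
$$\lambda=\frac{\ell(\sigma)/\ell(s)-1}{\sqrt\sigma}\in[0,1],\qquad N_s=\frac{A_sZ_s+B_sW}{\sqrt v}.$$
In the heat case $\lambda=0$. Differentiating,
$$\sigma x_s'=(\sigma\ell'/\ell)x_s+\xi_s,\qquad\xi_s=\sigma\ell\,(A_s'Z_s+B_s'W).$$

Let $\mathcal R=\{\sigma\ge s:v\le(1+\iota)v(s)\}$. We have $v(s)\le A_s^2\le2v(s)$ and, almost everywhere,
$$|A_s'|\le1_{\mathcal R}\,v'/\sqrt v,\qquad|B_s'|\le2v'/\sqrt{\iota v}.$$
Thus, on $G$ and under $\mathbb Q$,
$$\|\xi_s\|_{(i)}/\sqrt\sigma\le\Gamma_0(\sigma v'/v)1_{\mathcal R}+2\sqrt\iota .$$
Here $\sigma v'/v\le1$ and $\int_{\mathcal R}(v'/v)\,d\sigma\le\iota$. Also $\sigma\ell'\le2\sqrt\sigma$ and $\sigma\ell'/\ell\le\frac12$, by (2). Hence $(x_s,\xi_s)$ satisfies Lemma A.4, with $\eta=\Gamma\iota^{1/8}$, on each block $I_i\subset[s,\tau_{j+m+1}]$.

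**(3) Following a curve.** Let $V_s$ be the average of $u(x_s(\sigma),\sigma)$ over $I_{j+m}$ with respect to $d\sigma/(\sigma\log2)$. There is a deterministic function $0\le\chi\le1$ such that
$$V_s-u(Y_s,s)=\int_s^{\tau_{j+m+1}}\chi(\sigma)\big(\mathcal Du+\langle\xi_s,\nabla u\rangle/\sigma\big)(x_s(\sigma),\sigma)\,d\sigma .$$

Under $\mathbb P$, the vector $N_s$ is standard Gaussian given $X$. On $G$ and under $\mathbb Q$, it satisfies $|\langle N_s,X\rangle|\le(\Gamma_0+1)|X|$. On that set, shifting by $\lambda X$ changes the Gaussian density by a factor of at most $e^{C\Gamma^2}$. The $\mathbb Q$-law of $x_s(\sigma)$, restricted to $G$, is therefore at most $e^{C\Gamma^2}\mu_\sigma/p_*$.

Apply Cauchy–Schwarz to the first term and Lemma A.4 to the second. Since $b_i\le2^{m/8}b_j$ on these blocks,
$$\|1_G(V_s-u(Y_s,s))\|_{L^2(\mathbb Q)}\le e^{C\Gamma^2}\sqrt{(m+1)L_j/p_*}+e^{C\Gamma^4}2^{-m/8}b_j.\tag{11}$$

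**(4) Comparing the curves.** On $I_{j+m}$, put $\xi=x_{\tau_j}-x_{\tau_{j+1}}$. In $\xi/\sqrt\sigma$, the coefficient of $W$ is at most $1$ in absolute value. Those of $X$, $Z_{\tau_j}$ and $Z_{\tau_{j+1}}$ are at most
$$\min\{1,2\sqrt{\tau_j/v}\}\le\min\{1,\ 2\sqrt{\tau_j}+2\cdot2^{-m/2}\}.$$
There are three cases.

- If $\tau_j\le2^{-m/2}$, these three coefficients are at most $4\cdot2^{-m/4}$.
- If $\tau_j>2^{-m/2}$, then $\sqrt{\tau_{j+m}}\ge2^{m/4}$. By (4), the three vectors have seminorm at most $C\Gamma^22^{-m/8}$.
- In the heat case, for every $j$, the coefficient of $X$ vanishes and the other two are at most $2\cdot2^{-m/2}$.

In every case $\|\xi\|_{(j+m)}\le C\Gamma^22^{-m/8}\sqrt\sigma$. Convex combinations of the two curves satisfy the hypotheses of Lemma A.4. Integrating along the segment between the curves gives
$$\|1_G(V_{\tau_j}-V_{\tau_{j+1}})\|_{L^2(\mathbb Q)}\le e^{C\Gamma^4}2^{-m/8}b_{j+m}.\tag{12}$$

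Finally, $\Gamma^4\le C(k_*+\log m)^2$. Taking $m$ to be a large multiple of $k_*^2$ makes the coefficients of $b_j$ and $b_{j+m}$ in (11) and (12) at most $\delta/4$. For this choice, $\log(1/p_*)\le Cn_*(k_*^2+\log n_*)$. Combining (10)–(12) proves the lemma. ∎

### A.6. Proofs of Proposition A.1 and Theorems 3.2 and 3.3

**Summing the scales.** Put $\omega_j=\min\{1,(\tau_j/\tau_0)^{1/10}\}$ and $\Sigma=\sum_j\omega_ja_j<\infty$. Cauchy–Schwarz gives $b_j^2\le C\sum_i2^{-|i-j|/8}a_i$. The weights are nondecreasing and satisfy $\omega_j/\omega_i\le2^{|i-j|/10}$. Hence
$$\sum_j\omega_jb_{j+m}^2\le\sum_j\omega_jb_j^2\le C_0\Sigma,$$
where $C_0$ is universal and independent of $\delta$.

By (7), Hölder's inequality and Lemma A.5,
$$\sum_{\tau_j\ge2\varepsilon}\omega_ja_j\le2(C_0\Sigma)^{2/3}\Big(6\delta^2C_0\Sigma+3M_0^2\sum_{\tau_j\ge2\varepsilon}L_j\Big)^{1/3}\le\frac\Sigma2+CM_0^2\sum_{\tau_j\ge2\varepsilon}L_j,$$
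for a sufficiently small universal $\delta$. The remaining scales contribute at most $(2\varepsilon/\tau_0)^{1/10}\operatorname{Var}f$ to $\Sigma$.

Almost every $\sigma$ occurs in at most $m+1$ of the integrals $L_j$. Also $\operatorname{Var}u(Y_{\tau_0},\tau_0)\le2^{1/10}\Sigma$. Absorbing $\Sigma/2$ proves Proposition A.1.

**Hellinger bound.** Apply the proposition with prior $(\mu+\nu)/2$ and $f=d(\mu-\nu)/d(\mu+\nu)$. Write $p=p^\mu_\tau$ and $q=p^\nu_\tau$. Then $|f|\le1$ and $u=(p-q)/(p+q)$. We have
$$\operatorname{Var}u=\frac12\int\frac{(p-q)^2}{p+q}\ge d_H^2(p,q),$$
$$\mathbb E(\mathcal Du)^2=\int\frac{2p^2q^2}{(p+q)^3}(\mathcal Dh)^2\le\frac12\int\min(p,q)(\mathcal Dh)^2 .$$
By the change of variables in (1) and the inequality $(s^\mu-s^\nu)^2\le2(s^\mu-s)^2+2(s^\nu-s)^2$,
$$\int_\varepsilon^\infty w\int\min(p,q)(\mathcal Dh)^2\,dx\,d\tau\le2\mathcal L_\mu(s)+2\mathcal L_\nu(s).$$
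Since $\tau\le2w$ for $\tau\ge2\varepsilon$, Theorem 3.2(b) follows after enlarging the constant in $M$.

**KL bound.** Let $\varepsilon=0$. Sending $\tau_0\to0$ in Proposition A.1 bounds $\operatorname{Var}f$. For $0<\theta<1$, apply this with prior $m_\theta=\theta\mu+(1-\theta)\nu$ and the bounded function $f_\theta=d(\mu-\nu)/dm_\theta$. We obtain
$$\int f_\theta^2\,dm_\theta\le M\int_0^\infty\tau\int\frac{p^2q^2(\mathcal Dh)^2}{(\theta p+(1-\theta)q)^3}\,dx\,d\tau .$$
Taylor's formula, applied to $x\log x$ and to $1/(2x)$, gives
$$\int_0^1(1-\theta)\int f_\theta^2\,dm_\theta\,d\theta=\mathrm{KL}(\mu\|\nu),\qquad\int_0^1\frac{(1-\theta)p^2q^2}{(\theta p+(1-\theta)q)^3}\,d\theta=\frac p2 .$$
The first identity includes the case of infinite divergence. Tonelli's theorem now yields
$$\mathrm{KL}(\mu\|\nu)\le\frac M2\int_0^\infty\tau\,\mathbb E_{\mu_\tau}(\mathcal Dh)^2d\tau.$$
With (1), this proves Theorem 3.2(a). In the heat case it proves Theorem 3.3. ∎

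### A.7. Proof of Corollary 3.4

Here $\sigma_t$ is again the bridge standard deviation. Put
$$\vartheta_t=\frac{\sigma_t}{1+|\dot\sigma_t|},\qquad\Upsilon=\frac{\dot\sigma_t(|Z|^2-d)+\langle Z,X\rangle}{1+|\dot\sigma_t|}.$$
Differentiating the Gaussian kernel shows that $\mathbb E[\Upsilon\mid X_t,t]=\vartheta_ts^\mu(X_t,t)$.

The variable $\Upsilon$ has subexponential norm at most $C(\sqrt d+R)$. Let $[\cdot]$ denote clipping to $[-B,B]$, where $B=C(\sqrt d+R)\log n$. Clipping changes $\Upsilon$ by at most $B^2/n$ in mean square. By Jensen's inequality, the same is true of $\vartheta_ts^\nu$ under $q_t^\nu$, for every $\nu\in\mathcal F$.

For each data point, draw an independent $Z$, and draw $t$ with density proportional to $t(1-t)/\vartheta_t^2$. Writing $a=1-t$, this function is at most $C(2a+\gamma^2+\varepsilon)/(a^2+\gamma^2a+\varepsilon)$. Its integral is therefore at most $C\log(1/\varepsilon)$.

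Let $\hat\nu$ minimize the empirical mean of $([\Upsilon]-[\vartheta_ts^\nu])^2$. For least squares over a finite class, with responses and functions bounded by $B$, the expected squared distance to the regression function is at most twice the best in the class plus $CB^2\log(2|\mathcal F|)/n$ (Györfi et al., 2002, Theorem 7.1). Hence $s=[\vartheta_ts^{\hat\nu}]/\vartheta_t$ satisfies
$$\mathbb E\big(\mathcal L_\mu(s)+\mathcal L_{\hat\nu}(s)\big)\le C\log(1/\varepsilon)\,B^2\log(2|\mathcal F|)/n .$$
Apply Theorem 3.2(b). ∎

### A.8. Proof of Theorem 3.5

We work in $\mathrm{Herm}(N)\times\mathbb R^{2N}$, with the Frobenius norm on matrices, and rescale at the end. "With high probability" means with probability at least $1-e^{-cN}$. The symbol $\approx$ means equality up to any fixed relative error, with high probability.

**(1) A family of heat solutions.** For $\xi=(\theta,z)\in(0,\infty)\times\mathbb R^{2N}$, $r=|\xi|$ and a unit vector $\zeta\in\mathbb R^{2N}$, define
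$$H_\zeta=\theta\,(r-\langle z,\zeta\rangle)^{-N},\qquad\Psi_\zeta(\xi,\tau)=H_\zeta(\xi)(1+\tau)^{-3/2}e^{-r^2/(2+2\tau)} .$$
With $a=r-\langle z,\zeta\rangle$, direct differentiation gives
$$\Delta(\theta F(a))=\theta\big(2aF''(a)+(2N+2)F'(a)\big)/r.$$
Thus $H_\zeta$ is harmonic. It is homogeneous of degree $1-N$, so $\partial_\tau\Psi_\zeta=\frac12\Delta\Psi_\zeta$.

Draw $\xi$ with density proportional to $\theta^{N-1}\Psi_\zeta(\xi,0)$, and write $z_\zeta=\langle z,\zeta\rangle$. Polar coordinates give
$$r^2\sim\chi^2_{2N+1},\qquad\frac{1+z_\zeta/r}2\sim\mathrm{Beta}\Big(\frac{3N}2,\frac N2\Big),\qquad\frac{\theta^2}{r^2-z_\zeta^2}\sim\mathrm{Beta}\Big(\frac{N+1}2,N-\frac12\Big).$$
Consequently $\theta\approx z_\zeta\approx\sqrt{N/2}$ and $|z|^2\approx3N/2$.

Condition $\xi$ on $\Omega=\{\theta\ge\sqrt N/4,\ r\le3\sqrt N\}$. Let $\mu^\zeta$ be the law of $(\theta vv^*,z)$, where $v$ is an independent uniform unit vector in $\mathbb C^N$.

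These laws live on one set of radius $3\sqrt N$. Differences of its points have matrix rank at most two. By the spectral decomposition, the unit ball of such differences has a $\frac14$-net of size $C^N$. The doubling dimension is therefore at most $CN$. For fixed $\tau$, under $\mu^\zeta_\tau$,
$$\cos(z,\zeta)\approx(3+4\tau)^{-1/2}.\tag{13}$$

**(2) The smoothed densities.** Let $\lambda_1\ge\dots\ge\lambda_N$ be the eigenvalues of the observed matrix $Y$. Define
$$\mathcal G=\big\{\lambda_1\ge\sqrt N/2,\quad|(\lambda_1,z)|\le2\sqrt N,\quad\max_{i\ge2}|\lambda_i|\le\sqrt N/8\big\}.$$
Standard Hermitian Gaussian noise has operator norm at most $3\sqrt N$ with high probability. By Weyl's inequality, $\mathcal G$ has high probability for all $\tau\le2T$, where $T$ is a small universal constant.

We claim that, on $\mathcal G$ and uniformly in $\zeta$ and $0<\tau\le2T$,
$$p_\tau^{\mu^\zeta}(Y,z)=\Xi(Y,\tau)\,\Psi_\zeta((\lambda_1,z),\tau)\,(1+O(e^{-N})),\tag{14}$$
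where $\Xi$ does not depend on $\zeta$.

The vector $(|v_i|^2)_i$ is uniform on the simplex. The Hermite–Genocchi formula for divided differences therefore gives
$$\mathbb E_ve^{\theta v^*Yv/\tau}=(N-1)!\Big(\frac\tau\theta\Big)^{N-1}\frac1{2\pi i}\oint\frac{e^{\theta\lambda/\tau}}{\prod_i(\lambda-\lambda_i)}\,d\lambda .$$
Split the integral into the residue at $\lambda_1$ and the circle $|\lambda|=\sqrt N/4$. For $\theta\ge\sqrt N/4$, the second part is at most $24^Ne^{-N/(16\tau)}$ times the first.

The factor $\theta^{1-N}$ cancels the factor $\theta^{N-1}$ in the prior. Completing the square in $\theta$ proves (14) with $\Psi_\zeta(\cdot,\tau)$ replaced by the heat evolution of $\Psi_\zeta(\cdot,0)1_\Omega$.

To remove this replacement, apply Itô's formula to a Brownian motion started at $(\lambda_1,z)$ and stopped on leaving $\Omega$. The two functions differ by at most $\sup_{\Omega\times[0,1]}\Psi_\zeta$ times the exit probability. The starting point is at distance at least $\sqrt N/4$ from $\partial\Omega$, so that probability is at most $C^Ne^{-N/(64\tau)}$.

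On $\Omega$ we have $\sqrt N/96\le r-z_\zeta\le6\sqrt N$. Hence $\Psi_\zeta$ varies by a factor of at most $C^N$ on $\Omega\times[0,1]$. Taking $T$ small proves (14).

**(3) Two random mixtures.** Choose constants
$$\frac1{3+4T}<\alpha_1<\alpha_2<\alpha_3<\frac1{3+2T},$$
and set $n=\lceil(1-\alpha_2)^{-N}\rceil$. Let $\mu$ and $\nu$ each be the average of $\mu^\zeta$ over $n$ uniform directions, with all $2n$ directions independent.

At noise $T/2$, consider the event that $\cos(z,\zeta)>\sqrt{\alpha_3}$ for some direction used by $\mu$. By (13), it has high probability under $\mu_{T/2}$. By the spherical cap bound, its expected probability under $\nu_{T/2}$ is at most $n(1-\alpha_3)^{N-1/2}\le e^{-cN}$.

At noise $T$, let $\bar p$ be the average of $p_T^{\mu^\zeta}$ over all $\zeta$. Put $\tilde z=z/(|(\lambda_1,z)|+\lambda_1)$. Up to a factor independent of $\zeta$, the function $H_\zeta(\lambda_1,z)$ is the Poisson kernel
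$$F_\zeta=\frac{1-|\tilde z|^2}{|\tilde z-\zeta|^{2N}},\qquad\mathbb E_\zeta F_\zeta=1,\qquad F_\zeta\le(1-\cos^2(z,\zeta))^{-N}.$$
Thus (14) gives $p_T^{\mu^\zeta}=\bar pF_\zeta(1+O(e^{-N}))$ on $\mathcal G$.

Truncate $F_\zeta$ at $(1-\alpha_1)^{-N}$. By (13), the discarded part has mass at most $e^{-cN}$. The average of $n$ retained parts has variance at most $(1-\alpha_1)^{-N}/n\le e^{-cN}$. Hence $\mathbb E\|p^\mu_T-\bar p\|_1\le e^{-cN}$, and likewise for $\nu$.

By Markov's inequality and data processing, we can fix the directions so that
$$\mathrm{TV}(\mu_{T/2},\nu_{T/2})\ge1-e^{-cN},\qquad\mathrm{TV}(\mu_\tau,\nu_\tau)\le e^{-cN}\quad(\tau\ge T).\tag{15}$$

**(4) The loss.** Write $x=(Y,z)$ and $h=\log(p_\tau^\mu/p_\tau^\nu)$. We have two descriptions of $h$.

- For $\tau\le2T$, (14) shows that on $\mathcal G$, up to $O(e^{-N})$, $h$ is the logarithm of a ratio of two sums of functions $H_\zeta$. This ratio is independent of $\tau$ and invariant under dilation of $x$.
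- For $\tau\ge T$ and $0<\eta\le1$, (15) gives $\mu_\tau(|h|>\eta^2)\le Ce^{-cN}/\eta^2$.

We also need crude derivative bounds. The function $h$ is a difference of two log-partition functions with exponent $(\langle x,y\rangle-|y|^2/2)/\tau$. Put $\Lambda=CN(1+|x|)/\tau$. Applying $\tau\partial_\tau$ or $\langle x,\nabla\rangle$ once to $h$ gives at most $2\Lambda$ in absolute value. Applying either twice gives at most $2(\Lambda+\Lambda^2)$.

Let $\eta=e^{-bN}$ and $e^{-aN}\le\tau\le e^{aN}$, with constants $0<a\ll b\ll c$. Draw $x\sim\mu_\tau$. The law of $e^\eta x$ and the law $\mu_{e^\eta\tau}$ are both within total variation $\eta e^{CaN}$ of $\mu_\tau$. Outside an event of probability $\eta e^{CaN}$, the values
$$h(x,\tau),\qquad h(e^\eta x,\tau),\qquad h(x,e^\eta\tau)$$
therefore agree to $O(\eta^2)$, and $\Lambda\le e^{CaN}$. Taylor's formula then bounds both first derivatives by $\eta e^{CaN}$.

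On the exceptional event, use Cauchy–Schwarz and $\mathbb E\Lambda^4\le e^{CaN}$. For $\tau\ge e^{aN}$, use $\mathbb E\Lambda^2\le CN^4/\tau$. Altogether, for some $c'>0$,
$$\int_{e^{-aN}}^\infty\mathbb E_{\mu_\tau}\big[(\tau\partial_\tau h)^2+\langle x,\nabla h\rangle^2\big]\frac{d\tau}\tau\le e^{-c'N}.\tag{16}$$

Now shrink the data by $3\sqrt N$. This divides all noise levels by $9N$ and preserves the form of (16). In (1) we have $w\le2\tau$ and $w(\ell'/\ell)^2\le1/(2\ell^2)\le1/\tau$. Thus (15) and (16) give both bounds of Theorem 3.5.

Taking $s=s^\nu$, $\tau_0=c/N$ and $\varepsilon=e^{-cN}$ gives the lower bound on the constant in Theorem 3.2(b). For Theorem 3.3, apply its inequality to $\mu_\varepsilon,\nu_\varepsilon$, and use (15), (16) and Pinsker's inequality. Other ambient dimensions follow by appending zero coordinates. ∎
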